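# A Tight Reduction from Fractional Online Knapsack to One-Way Trading in Acyclic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-way trading problem (OTP) and the small-item online knapsack problem (OKP) have the same optimal competitive ratio when prices lie in an interval. We study this connection for arbitrary price models and networks of currencies. In our OKP, each divisible item can be bought with any of several currencies, pays out in one currency, and is limited in quantity. The OTP is the special case in which every trading option is either unlimited or closed.

For an acyclic network of depth $h$, we turn OTP algorithms that are $\alpha$-competitive from every starting currency into an $(\alpha/q_h)$-competitive OKP algorithm, where $q_0=1$ and $q_k=1-e^{-q_{k-1}}$. The factor $1/q_h\sim h/2$ is the best possible for every $h$, even when all rates equal one. With only two currencies there is no loss, even if trading goes in both directions. For a single knapsack, we also give the optimal ratio under any price model and approach it deterministically with small indivisible items.

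## I. INTRODUCTION

Many online problems ask how to spend a limited budget on offers that arrive one at a time. Two basic examples differ mainly in how much of an offer can be taken.

In the OTP, a trader converts one dollar into yen at rates revealed online, and can trade any amount at each rate [1]. In the OKP, each offer is an item, and its weight limits the amount traded [2]. Suppose the rates, or value-to-weight ratios, lie in $[L,U]$, and let $\theta=U/L$. If items are small, both problems have optimal ratio $1+\ln\theta$. Cao, Sun and Tsang [3] derived the two results from one threshold algorithm and suggested that extensions of both problems could be treated systematically.

Extensions have mostly been solved one at a time. Some change the price model, for example to time-varying bounds [4] or interrelated prices [5]. Others add knapsacks. With many knapsacks and equal prices, the ratio is the $e/(e-1)$ of online matching [6], [7]. Ma and Simchi-Levi [8] found tight ratios for known price sets. For bounded prices, Sun et al. [9] came within an additive one of $1+\ln\theta$. Lin et al. [10], whose result is the closest to ours, obtained $1/(1-e^{-1/(1+\ln\theta)})$ by decomposing the problem into single-inventory problems. A recent survey of the methods is [11].

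Each of these results fixes a price model and converts money only once. In currency routing or a supply chain, the proceeds of one knapsack become the capacity of the next, and each conversion is made before the later offers are known. We ask what quantity limits can cost in such a network, whatever the price model. Our contributions are as follows.

- We give a black-box reduction from the fractional OKP to the OTP, with closed options allowed, for every acyclic network and every price model. It needs an OTP algorithm from each starting currency. Its guarantee is the survival probability of a Poisson branching process. The ratio of [10] is the value of our formula for one conversion and bounded prices.
- We prove that the worst-case loss of the reduction is optimal at every depth. This also determines the optimal ratio of an $h$-level version of fractional online matching.
- We prove that nothing is lost with two currencies. The equality studied in [3] therefore depends neither on bounded prices nor on trading in one direction.

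To our knowledge, no reduction of this kind was known for repeated conversions. We use several earlier ideas. Averaging a dual solution over random thresholds follows [12]. Displacing the least valuable holdings first is the free-disposal rule of [13]. Rounding within classes of similar prices is used for bounded prices in [14].

## II. A GENERAL REDUCTION AND OUR RESULTS

### A. Notations

Let $C$ be a finite set of currencies. The holdings after offer $t$ are $X_t\in\mathbb R_+^C$, and $X_0=a$ is given. Offer $t$ has two parts:

- a *quote*, consisting of a target currency $j_t$, a nonempty set of *options* $I_t\subseteq C\setminus\{j_t\}$, and rates $b_{t,i}>0$ for $i\in I_t$;
- *limits* $w_{t,i}\in[0,\infty]$ for $i\in I_t$.

On seeing the offer, the algorithm irrevocably spends $x_{t,i}\in[0,X_{t-1}(i)]$ units of each $i\in I_t$, subject to

$$\sum_{i\in I_t}\frac{x_{t,i}}{w_{t,i}}\le 1. \tag{1}$$

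If $w_{t,i}=0$, then $x_{t,i}=0$ and the term is omitted. The algorithm receives $\sum_i b_{t,i}x_{t,i}$ units of $j_t$. Thus an offer is a divisible item with weight $w_{t,i}$ and value $b_{t,i}w_{t,i}$ in knapsack $i$.

After the last offer $N$, a valuation $\nu\in\mathbb R_+^C$ is revealed, and the payoff is $\mathrm{ALG}=\nu\cdot X_N$. The best offline payoff is $\mathrm{OPT}$.

**Definition 1.** A *price model* is any set of pairs consisting of a finite quote sequence and a valuation. It is known to the algorithm. In the **OKP**, the adversary chooses a pair from the model and arbitrary limits. In the **OTP**, it must choose each limit to be $\infty$ (*open*) or $0$ (*closed*).

If deleting options preserves the model, as it does for rates in $[L,U]$, closed options can be ignored and this is the usual OTP. In other models, closed options can make the OTP harder. They belong in the comparison because the OKP adversary can use them too.

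An algorithm is $\alpha$-*competitive* if $\alpha\,\mathrm{ALG}\ge\mathrm{OPT}$ on every instance. All constraints are linear, so a randomized algorithm can be replaced by its expected decisions. We therefore consider deterministic algorithms.

The network is *acyclic of depth* $h\ge1$ if there are levels $\ell:C\to\{0,\dots,h\}$ such that $\ell(i)<\ell(j_t)$ for every quote and every $i\in I_t$. Our input is the following.

> **(H)** There are numbers $\alpha_0\ge\dots\ge\alpha_h=1$ and, for each currency $i$, an OTP algorithm $A_i$ that is $\alpha_{\ell(i)}$-competitive when started with one unit of $i$.

Level-$h$ currencies cannot be spent, so $\alpha_h=1$ is no restriction. Define

$$c_0=1,\qquad c_k=1-\exp\Big(-\frac{\alpha_k}{\alpha_{k-1}}\,c_{k-1}\Big),\quad k=1,\dots,h. \tag{2}$$

### B. The Reduction

The algorithm simulates many OTP traders and rations each offer among them by a fee. It then invests the fee in new traders. Their earnings compensate for the opportunities that the fee took away.

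A *seed* is a vector $T=(T_1,\dots,T_h)$. The coordinate $T_k$ is the share of its proceeds that a trader gives up on entering level $k$. Expectations are taken over independent $T_k$, uniform on $[0,c_k]$. The algorithm averages over all seeds and does not sample one. Put

$$W_l(T)=\prod_{k>l}\frac1{1-T_k},\qquad \Psi_l=\mathbb E[W_l].$$

One simulated unit at level $l$ is backed by $W_l(T)$ real units, which covers all its future fees.

A *deposit* $(m,i,s)$ invests $m$ units of currency $i$ after offer $s$. For every seed, it starts a simulated *run* of $A_i$ with all amounts multiplied by $m/\Psi_{\ell(i)}$. This run sees all options of offers $1,\dots,s$ as closed.

Consider offer $t$, with $k=\ell(j_t)$, and a candidate fee $\beta\ge0$. The runs with seed $T$ see option $i$ as open exactly when

$$w_{t,i}>0\quad\text{and}\quad T_k\,b_{t,i}\ge \beta/w_{t,i}. \tag{3}$$

Let $\xi_i^T(\beta)$ be the total amount of $i$ that these runs would then spend. Define

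$$x_i(\beta)=\mathbb E\big[W_{k-1}\,\xi_i^T(\beta)\big],\qquad \rho(\beta)=\sum_{i\in I_t}\frac{x_i(\beta)}{w_{t,i}}.$$

**Algorithm 1.** Make the deposit $(a_i,i,0)$ for every $i\in C$. For each offer $t$:

1. If $\rho(0)\le1$, set $\beta_t=0$. Otherwise choose $\beta_t$ with $\rho(\beta_t)=1$.
2. Spend $x_{t,i}=x_i(\beta_t)$, and advance all runs using the fee $\beta_t$.
3. Make the deposit $(\beta_t,j_t,t)$.

At any time, the tests (3) divide the seeds into finitely many boxes on which the runs are identical. Only finitely many runs are therefore needed.

### C. Main Results

**Theorem 1 (Reduction).** *For every acyclic network of depth $h$, every price model satisfying (H), and all initial holdings, Algorithm 1 is $(1/c_h)$-competitive for the fractional OKP. Moreover,*

$$\alpha_0+\frac12\sum_{k=1}^h\alpha_k\;<\;\frac1{c_h}\;\le\;\alpha_0+\frac1{e-1}\sum_{k=1}^h\alpha_k. \tag{4}$$

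To interpret (2), start a branching process with one individual at level $h$. Each individual at level $k$ has a Poisson number of children at level $k-1$, with mean $\alpha_k/\alpha_{k-1}$. The OTP guarantee $1/\alpha_0$ is the expected population at level $0$. The OKP guarantee $c_h$ is the probability that this population is nonempty.

**Theorem 2 (Tightness).** *Suppose every quotient $\alpha_{k-1}/\alpha_k$ is an integer, and let $\delta>0$. There are a network of depth $h$, initial holdings, and a price model satisfying (H) for which no OKP algorithm, even a randomized one, is $(1/c_h-\delta)$-competitive. This also holds for arbitrarily small indivisible items.*

Let $q_0=1$ and $q_k=1-e^{-q_{k-1}}$.

**Corollary 1.** *Take the optimal ratios of the fractional OKP and of the OTP over the worst initial holdings. Over all acyclic networks of depth $h$ and all price models with finite OTP ratio,*

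$$\sup\ \frac{\text{optimal OKP ratio}}{\text{optimal OTP ratio}}=\frac1{q_h}=\Big(\frac12+o(1)\Big)h .$$

The first three values are about $1.582$, $2.134$ and $2.673$. They do not depend on the number of currencies, the number of offers or the range of prices.

In a *tree network*, every currency other than the root can be converted only into its parent, which is one level higher. All money starts at level $0$, and only the root, at level $h$, has value. With all rates equal to one, this is an $h$-level version of fractional online matching.

**Corollary 2.** *Over tree networks of depth $h$ with rates in $[L,U]$, the optimal fractional OKP ratio is exactly $1/q_h$ if $L=U=1$. If $\theta>1$, it lies between*

$$(1+\ln\theta)^h\quad\text{and}\quad\Big(1+\frac1{(e-1)\ln\theta}\Big)(1+\ln\theta)^h.$$

For two currencies, a different reduction removes both the loss and the need for acyclicity.

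**Theorem 3 (Two currencies).** *Let $|C|=2$, and take any price model, with offers in either direction. If the OTP has an $\alpha$-competitive algorithm from each currency initially held, then the fractional OKP has an $\alpha$-competitive algorithm.*

Finally, consider the setting of [3]. We start with one dollar, all offers convert dollars into yen, and only yen has value. In the $\varepsilon$-*OKP*, each offer is a finite, possibly empty, batch of indivisible items. They have the quoted rate, have weight at most $\varepsilon$, and arrive one by one. Define

$$\Lambda=\sup\ \sum_{m=1}^{n}\Big(1-\frac{p_{m-1}}{p_m}\Big),\qquad p_0=0, \tag{5}$$

where the supremum is over increasing subsequences $p_1<\dots<p_n$ of the rate sequences in the model.

**Theorem 4 (One knapsack).** *In this setting, suppose $1\le\Lambda<\infty$. The OTP and the fractional OKP both have optimal ratio $\Lambda$. No algorithm for the $\varepsilon$-OKP has a smaller ratio. If $\varepsilon\Lambda<1$, a deterministic algorithm for it has ratio at most $\Lambda/(1-\sqrt{\varepsilon\Lambda})^2$.*

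For rates in $[L,U]$, formula (5) gives $\Lambda=1+\ln\theta$.

Section III proves Theorems 1, 3 and 4. Section IV proves Theorem 2 and the corollaries.

## III. COMPETITIVE ANALYSIS

### A. A Primal-Dual Bound

**Lemma 1.** *Let $Y_0\ge Y_1\ge\dots\ge Y_N=\nu$ be vectors in $\mathbb R_+^C$, and let $\gamma_t\ge0$. Suppose that, whenever $w_{t,i}>0$,*

$$Y_{t-1}(i)+\gamma_t/w_{t,i}\ \ge\ b_{t,i}\,Y_t(j_t). \tag{6}$$

*Then $\mathrm{OPT}\le a\cdot Y_0+\sum_t\gamma_t$.*

*Proof.* Take any feasible plan, and extend $x_t$ by zero outside $I_t$. Using $X_{t-1}-x_t\ge0$, (6) and (1), we get

$$\begin{aligned}
Y_t\cdot X_t&=Y_t\cdot(X_{t-1}-x_t)+\sum_i x_{t,i}\,b_{t,i}Y_t(j_t)\\
&\le Y_{t-1}\cdot(X_{t-1}-x_t)+Y_{t-1}\cdot x_t+\gamma_t\\
&=Y_{t-1}\cdot X_{t-1}+\gamma_t .
\end{aligned}$$

Summing over $t$ proves the lemma. ∎

### B. Analysis of Acyclic Networks

*Proof of Theorem 1.*

**(Existence of the Fee)** As a function of $(T,\beta)$, the amount $\xi_i^T(\beta)$ takes finitely many values. Fix $\beta$. Since $T_k$ has no atoms, for almost every $T$ the set of options satisfying (3) is constant near $\beta$. Hence $\rho$ is continuous by dominated convergence. For large $\beta$, all options with finite limits are closed, so $\rho(\beta)=0$. Step 1 is therefore well defined, and (1) holds. In both cases of that step,

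$$\beta_t\,\rho(\beta_t)=\beta_t. \tag{7}$$

**(Primal Feasibility)** Let $Z_t^T$ be the total holdings of the runs with seed $T$ after offer $t$, including the new deposit. We prove by induction that

$$X_t(i)\ \ge\ \mathbb E\big[W_{\ell(i)}\,Z_t^T(i)\big]\qquad\text{for all } i\in C. \tag{8}$$

Equality holds at $t=0$. Consider offer $t$, and write $k=\ell(j_t)$ and $\xi_i=\xi_i^T(\beta_t)$.

For $i\in I_t$, we have $W_{k-1}\le W_{\ell(i)}$ and $\xi_i\le Z_{t-1}^T(i)$. Thus

$$x_{t,i}\le\mathbb E[W_{\ell(i)}\xi_i]\le X_{t-1}(i).$$

So the algorithm can afford the trade, and the left side of (8) falls by no more than the right side.

For the currency $j_t$, the left side rises by $\sum_i b_{t,i}\mathbb E[W_{k-1}\xi_i]$. The right side rises by $\sum_i b_{t,i}\mathbb E[W_k\xi_i]+\beta_t$. Now $W_{k-1}-W_k=T_kW_{k-1}$, and (3) holds whenever $\xi_i>0$. Therefore

$$\sum_i b_{t,i}\,\mathbb E\big[(W_{k-1}-W_k)\xi_i\big]\ \ge\ \sum_i\frac{\beta_t}{w_{t,i}}\,x_{t,i}=\beta_t$$

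by (7). The other currencies are unchanged, so (8) follows.

**(Dual Feasibility)** Fix the instance. The fees $\beta_1,\dots,\beta_N$ are then fixed numbers that do not depend on the seed. Set $y_N^T=\nu$ and

$$y_{t-1}^T(i)=\begin{cases}\max\{y_t^T(i),\ b_{t,i}\,y_t^T(j_t)\}&\text{if option $i$ of offer $t$ is open for $T$,}\\ y_t^T(i)&\text{otherwise.}\end{cases}$$

An offline trader who holds one unit of $i$ after offer $t$ can earn $y_t^T(i)$ using the options open for $T$. By backward induction, $y_t^T(i)$ depends only on the coordinates $T_k$ with $k>\ell(i)$.

Let $Y_t=\mathbb E[y_t^T]$, so that $Y_{t-1}\ge Y_t$. Take an option $i$ with $w_{t,i}>0$, and let $k=\ell(j_t)$. Whether the option is open depends only on $T_k$. This event is therefore independent of $y_t^T(j_t)$, and by (3) its probability is at least $1-\beta_t/(c_kb_{t,i}w_{t,i})$. It follows that

$$Y_{t-1}(i)\ \ge\ \Big(b_{t,i}-\frac{\beta_t}{c_k\,w_{t,i}}\Big)Y_t(j_t).$$

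Thus (6) holds with $\gamma_t=\beta_tY_t(j_t)/c_{\ell(j_t)}$.

**(Comparison of Objectives)** By (2),

$$\mathbb E\Big[\frac1{1-T_k}\Big]=\frac{-\ln(1-c_k)}{c_k}=\frac{\alpha_k\,c_{k-1}}{\alpha_{k-1}\,c_k}.$$

Multiplying over $k>l$ gives $\alpha_l\Psi_l=c_l/c_h$.

Every run faces a valid OTP instance. By (H), the run of deposit $(m,i,s)$ with seed $T$ earns at least

$$\frac{m\,y_s^T(i)}{\alpha_{\ell(i)}\Psi_{\ell(i)}}=c_h\,\frac{m\,y_s^T(i)}{c_{\ell(i)}}.$$

We sum over the deposits and use (8), $W_l\ge1$, $c_l\le1$ and Lemma 1:

$$\mathrm{ALG}\ \ge\ \mathbb E[\nu\cdot Z_N^T]\ \ge\ c_h\Big(\sum_i\frac{a_iY_0(i)}{c_{\ell(i)}}+\sum_t\gamma_t\Big)\ \ge\ c_h\,\mathrm{OPT}.$$

**(Estimate of the Ratio)** Let $\eta(x)=1/(1-e^{-x})-1/x$. Its derivative $x^{-2}-(2\sinh(x/2))^{-2}$ is positive. Hence $\eta$ increases from $1/2$ to $1/(e-1)$ on $(0,1]$. Recursion (2) can be written as

$$\frac{\alpha_k}{c_k}=\frac{\alpha_{k-1}}{c_{k-1}}+\alpha_k\,\eta\Big(\frac{\alpha_kc_{k-1}}{\alpha_{k-1}}\Big). \tag{9}$$

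Summing over $k$ gives (4). ∎

### C. Analysis of Two Currencies

*Proof of Theorem 3.*

**(Accounts)** Divide the money into *accounts*, initially one for each currency held. Each account follows a scaled copy of its OTP algorithm, and sees each offer as open or closed. We may split an account into two proportional parts with the same history.

For account $u$, let $H_u(1)$ and $H_u(2)$ initially be its holdings. When an offer from $i$ to $j$ at rate $b$ is opened to $u$, replace $H_u(j)$ by $\max\{H_u(j),bH_u(i)\}$. The account could attain either amount $H_u(1)$ or $H_u(2)$ offline.

The actual holdings of $u$ lie in the triangle with vertices $(0,0)$, $(H_u(1),0)$ and $(0,H_u(2))$. Indeed, converting nothing and converting everything both map the old triangle into the new one, and every trade is a convex combination of these two.

Suppose an offer from $i$ to $j$ arrives with rate $b$ and limit $w$. Call $u$ *eligible* if $H_u(j)<bH_u(i)$. Open the offer to eligible accounts in increasing order of $H_u(j)/H_u(i)$. Stop when all of them are opened, or when

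$$S=\sum_{u\text{ opened}}H_u(i)$$

reaches $w$, splitting one account if necessary. Close the offer to all other accounts. The accounts spend at most $S\le w$ in total, so the algorithm is feasible.

**(Invariant)** For $\pi\in\mathbb R_+^2$, let $F_t(\pi)$ be the offline maximum of $\pi\cdot X_t$ under the true limits. We claim that, after offer $t$,

$$F_t(\pi)\ \le\ G_t(\pi):=\sum_u\max\{\pi_1H_u(1),\pi_2H_u(2)\}\qquad\text{for all }\pi. \tag{10}$$

This holds at $t=0$. Consider offer $t$. If $b\pi_j\le\pi_i$, then $F_t(\pi)=F_{t-1}(\pi)\le G_{t-1}(\pi)\le G_t(\pi)$. So assume $b\pi_j>\pi_i$. Below, $H_u$ denotes the values before the update.

If all eligible accounts were opened, let $\lambda=b$. Otherwise $S=w$, and we let $\lambda<b$ be the smallest ratio $H_u(j)/H_u(i)$ of an unopened eligible account. In both cases, opened accounts satisfy $H_u(j)\le\lambda H_u(i)$, and all others satisfy $H_u(j)\ge\lambda H_u(i)$.

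Set $\pi'_j=\pi_j$ and $\pi'_i=\max\{\pi_i,\lambda\pi_j\}\le b\pi_j$. A plan that spends $x$ on this offer satisfies

$$\pi\cdot X_t\le\pi'\cdot X_{t-1}+x(b\pi_j-\pi'_i)\le G_{t-1}(\pi')+S(b\pi_j-\pi'_i).$$

The last step uses the induction hypothesis and the fact that either $x\le w=S$ or $b\pi_j=\pi'_i$.

An opened account contributes

$$\pi'_iH_u(i)+(b\pi_j-\pi'_i)H_u(i)=b\pi_jH_u(i)$$

to the right side. This is its term in $G_t(\pi)$. Any other account has $\lambda\pi_jH_u(i)\le\pi_jH_u(j)$, so its term is the same under $\pi'$ and under $\pi$. This proves (10).

At the end, account $u$ earns at least $\max\{\nu_1H_u(1),\nu_2H_u(2)\}/\alpha$. Hence $\alpha\,\mathrm{ALG}\ge G_N(\nu)\ge\mathrm{OPT}$. ∎

### D. Analysis of One Knapsack

*Proof of Theorem 4.*

**(Divisible Items)** For the OTP we use the threat-based argument of [1]. When an open rate $p$ exceeds the best earlier open rate $p'$, initially $0$, sell $(1-p'/p)/\Lambda$ dollars. By (5), this spends at most one dollar. It earns the best open rate divided by $\Lambda$.

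Conversely, open only the offers of an increasing subsequence $p_1<\dots<p_n$. The adversary can close all later offers at any time. So an $\alpha$-competitive algorithm holds $g_m\ge p_m/\alpha$ yen after the $m$th open offer. With $g_0=0$, its spending satisfies

$$1\ge\sum_{m=1}^n\frac{g_m-g_{m-1}}{p_m}=\frac{g_n}{p_n}+\sum_{m<n}g_m\Big(\frac1{p_m}-\frac1{p_{m+1}}\Big)\ge\frac1\alpha\sum_{m=1}^n\Big(1-\frac{p_{m-1}}{p_m}\Big).$$

The optimal OTP ratio is thus $\Lambda$. The OKP contains the OTP, so Theorem 3 gives the same ratio for the fractional OKP. The lower bound also applies to the $\varepsilon$-OKP: present each open offer as $K=\lceil1/\varepsilon\rceil$ items of weight $1/K$.

**(Indivisible Items)** Treat each item as a separate offer, with rate $b_t$. Repeating or omitting rates does not increase (5), so a $\Lambda$-competitive fractional algorithm is available. Let $\delta=\sqrt{\varepsilon\Lambda}$, and let $x_t$ be $1-\delta$ times the weight that it takes from item $t$.

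Let $d_t\in[1,\Lambda]$ be the largest sum in (5) over increasing subsequences ending at item $t$. This number is known on arrival. Put the item in class $\lfloor(d_t-1)/\delta\rfloor$. There are at most $\Lambda/\delta$ classes.

If $s<t$ and $b_s<b_t$, then $d_t\ge d_s+1-b_s/b_t$. Hence any items $s<t$ in the same class satisfy $b_s\ge(1-\delta)b_t$.

Accept item $t$ exactly when the weight already accepted in its class is less than the sum of $x_s$ over the items $s\le t$ of that class. By induction, the accepted weight of each class is always at least this sum and exceeds it by at most $\varepsilon$. The total accepted weight is therefore at most $1-\delta+\varepsilon\Lambda/\delta=1$.

Fix a class, and let $z_t$ be the weight accepted from item $t$. Let $\tilde b_t$ be the smallest rate in the class up to item $t$. This sequence is nonincreasing, and $(1-\delta)b_t\le\tilde b_t\le b_t$. The prefix sums of $z$ dominate those of $x$, so summation by parts gives

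$$\sum b_tz_t\ge\sum\tilde b_tz_t\ge\sum\tilde b_tx_t\ge(1-\delta)\sum b_tx_t.$$

Summing over the classes yields $\mathrm{ALG}\ge(1-\delta)^2\,\mathrm{OPT}/\Lambda$. ∎

## IV. LOWER BOUNDS

### A. Lower Bounds for Acyclic Networks

Losses from limits do not simply multiply across levels. An algorithm that has fallen behind holds less money, so the same limits restrict it less. The next lemma adapts the triangular instance of [6], [7] to the amount by which the algorithm is already behind.

**Lemma 2.** *Let $x>0$, let $r\ge1$ be an integer, and let $x'>1-e^{-x/r}$. There are an integer $n$, a number $M>1$, and a set $\mathcal S$ of at most $r$ positive numbers with the following property.*

*Suppose the offline trader holds $O>0$ units of each of $n$ currencies. Suppose the algorithm holds at most $xO$ of each, and none of a further currency $j$. Using offers from these currencies to $j$, at rates in $\{1,M,\dots,M^{r-1}\}$, the adversary can reach a state in which the offline trader can hold $O'\in O\cdot\mathcal S$ units of $j$ and the algorithm holds at most $x'O'$.*

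The proof is given in the Appendix.

*Proof of Theorem 2.* Let $r_k=\alpha_{k-1}/\alpha_k$. By continuity of (2), we can choose $x_0=1$ and $x_k>1-e^{-x_{k-1}/r_k}$ such that $1/x_h>1/c_h-\delta$. Apply Lemma 2 to $(x_{k-1},r_k,x_k)$ to obtain $n^{(k)}$, $M_k$ and $\mathcal S_k$.

**(The Model)** Take the tree network in which each node at level $k\ge1$ has $\alpha_0n^{(k)}$ children. Each leaf starts with one unit. A quote with a target at level $k$ accepts all children of the target at a common rate in $\{1,M_k,\dots,M_k^{r_k-1}\}$. The model consists of all finite sequences of these quotes.

To check (H), start at level $l$ and divide the money into $\alpha_l=r_{l+1}\cdots r_h$ equal parts, one for each choice of rates at the higher levels. Each part moves at the first open offer with its designated rate. An offline optimum sends all the money along one sequence of offers. The part assigned to the rates of that sequence reaches every level no later than the optimum does. It therefore earns $\mathrm{OPT}/\alpha_l$.

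**(The Adversary)** We show the following by induction on $k$. For any node at level $k$, offers inside its subtree can produce a state in which the offline trader can hold $O\in\mathcal S_1\cdots\mathcal S_k$ units at that node, while the algorithm holds at most $x_kO$. At a leaf, $O=1$.

For the inductive step, first process the subtrees of all the children. Their offline amounts take at most $r_1\cdots r_{k-1}\le\alpha_0$ different values. Hence some $n^{(k)}$ children have the same amount. Apply Lemma 2 to them, closing the options of the other children. This completes the induction.

At the root we obtain $\mathrm{ALG}\le x_h\mathrm{OPT}$ with $\mathrm{OPT}>0$. For a randomized algorithm, apply the construction to its expected decisions.

In the offline plan of Lemma 2, each offer is unused or is divided equally among some of the children. We can therefore split every offer into identical, arbitrarily small items that this plan assigns whole. An online algorithm for those items induces a fractional algorithm for the original offers. The same lower bound follows. ∎

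*Proof of Corollary 1.* Suppose the OTP has $\alpha$-competitive algorithms from all currencies. Take $\alpha_0=\dots=\alpha_{h-1}=\alpha$. By concavity,

$$c_h=1-e^{-q_{h-1}/\alpha}\ge q_h/\alpha,$$

so Theorem 1 gives the upper bound. Theorem 2 with all $\alpha_k=1$ gives the lower bound. Finally, (9) gives $1/q_k-1/q_{k-1}=\eta(q_{k-1})$. This tends to $1/2$, because $q_k\to0$ by (4). ∎

*Proof of Corollary 2.* If all rates equal one, converting at every opportunity is optimal for the OTP. Theorem 1 then gives $1/q_h$. The construction above with all $r_k=1$ matches it.

Now let $r=1+\ln\theta>1$. Let $\tau$ have an atom $1/r$ at $L$ and density $1/(r\tau)$ on $(L,U]$. This is the distribution given by the optimal threshold function of [3]. It satisfies $\mathbb E[\tau\mathbf 1\{\tau\le b\}]=b/r$ for $b\in[L,U]$.

Divide the money according to independent thresholds of this kind, one for each level. Each part moves at the first open rate that meets its threshold. A part whose thresholds are all at most the corresponding rates of the offline optimum reaches the root. Per unit, it earns at least the product of its thresholds. Thus (H) holds with $\alpha_k=r^{h-k}$. The upper bound follows from (4), since $\sum_{k\ge1}\alpha_k<r^h/\ln\theta$.

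For the lower bound, apply the OTP lower bound of Theorem 4 to the edges of one leaf-to-root path in turn. These offers are unlimited or closed, so the losses multiply. ∎

### B. Limits of the Assumptions

Theorem 3 fails for three currencies, by the standard matching example. Start with one unit in each of two currencies, and let all rates into yen equal one. The OTP ratio is $1$. Present an offer with limit $1$ to both currencies, and then another only to the more depleted one. The algorithm earns at most $3/2$, while $\mathrm{OPT}=2$.

Theorem 1 needs each offer to pay out in a single currency. Suppose instead that one offer of total size $1$ converts each of $n$ unit holdings into its own new currency. Afterwards, the valuation selects one of the new currencies. Without the limit, converting everything is optimal. With the limit, the ratio is at least $n$, although the depth is one.

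## V. CONCLUSION

For divisible items and arbitrary price models, we have compared arbitrary quantity limits with options that are either unlimited or closed. With two currencies, the limits cost nothing. In acyclic networks of depth $h$, their worst-case cost is exactly the factor $1/q_h$. In both cases, the knapsack algorithm uses the trading algorithms only as subroutines.

Our lower bound uses offers that several currencies compete for. It remains open how much smaller the loss is when there are more than two currencies but each offer accepts only one of them.

## APPENDIX

*Proof of Lemma 2.* Scale so that $O=1$. Choose a rational $\kappa$ with

$$1-e^{-x/r}<\kappa<\min\{x',1\}.$$

Then $-\ln(1-\kappa)>x/r$. We can therefore choose $n$ so that $n_m=n(1-\kappa)^m$ is an integer for $0\le m\le r$ and

$$\sum_{p=n_{m+1}+1}^{n_m}\frac1p>\frac xr\qquad\text{for }0\le m<r. \tag{11}$$

Choose $M>1$ with $xn\le(x'-\kappa)Mn_r$, and let $\mathcal S=\{n_mM^m:0\le m<r\}$.

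Initially all $n$ currencies are *live*. Phase $m=0,\dots,r-1$ begins with $n_m$ live currencies and uses the rate $M^m$. Options of currencies that are not live are closed. The phase has two steps.

1. For $p=n_m,n_m-1,\dots,n_{m+1}+1$, present an offer with limit $1$ for all $p$ live currencies. After each offer, remove a live currency in which the algorithm holds the most.
2. Present one offer with limit $n_{m+1}$ for the $n_{m+1}$ remaining currencies.

Suppose the adversary stops after phase $m$. The offline trader ignores the earlier phases. It spends each currency removed in phase $m$ on the offer just before its removal, and spends the remaining currencies on the last offer. It obtains $O'=n_mM^m\in\mathcal S$.

In phase $m$, let $s_p\le1$ be the amounts that the algorithm spends in Step 1, and let $s_*$ be the amount in Step 2. Write $Q_m=s_*+\sum_ps_p$.

Consider the algorithm's average holding over the live currencies. Spending $s$ while $p$ currencies are live lowers it by $s/p$. Removing a largest holding does not raise it. So during the phase it falls by at least

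$$\begin{aligned}
\frac{s_*}{n_{m+1}}+\sum_p\frac{s_p}p
&=\frac{Q_m}{n_{m+1}}-\sum_ps_p\Big(\frac1{n_{m+1}}-\frac1p\Big)\\
&\ge\frac{Q_m-\kappa n_m}{n_{m+1}}+\sum_p\frac1p .
\end{aligned}$$

Here we used $s_p\le1$ and the fact that Step 1 has $\kappa n_m$ offers.

If $Q_m\ge\kappa n_m$, then (11) shows that the average falls by more than $x/r$. The average starts at no more than $x$, so this cannot happen in all $r$ phases. The adversary stops after the first phase with $Q_m<\kappa n_m$.

In the earlier phases, the algorithm spent at most $xn$ in total, at rates at most $M^{m-1}$. Its holding of $j$ is therefore at most

$$\kappa n_mM^m+xnM^{m-1}\le x'n_mM^m=x'O'. \qquad ∎$$
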